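\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\intS}{\mathring{\Sigma}[X]}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\sgn}{sgn}

\title{An Elementary Proof of the Bit Complexity Bounds\\ for Exact Sums of Squares Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Magron and Safey El Din gave an algorithm that writes an integer polynomial in the interior of the cone of sums of squares (SOS) as a weighted sum of squares over $\Q$. For $n$ variables, degree $d$ and coefficients of $\tau$ bits, they bound the bit size of the output by $\tau d^{d^{O(n)}}$ and the running time by $\tau^2 d^{d^{O(n)}}$. Their proof rests on the Porkolab--Khachiyan bound for semidefinite programs, and through it on effective quantifier elimination.

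We prove the same theorem from a Lagrange multiplier condition and the pigeonhole principle. A single explicit inequality controls both ends of the spectrum of a Gram matrix and determines all the parameters of the algorithm.
\end{abstract}

\section{Introduction}

Let $X=(X_1,\dots,X_n)$, and let $f\in\Z[X]$ have degree $d$ and coefficients of bit size at most $\tau$. We study the cost of finding a \emph{weighted SOS decomposition} $f=\sum_i c_is_i^2$, with $c_i\in\Q_{\ge0}$ and $s_i\in\Q[X]$. Such an identity proves that $f$ is non-negative, and it can be checked by expanding the squares.

The Gram matrix method of \citet{CLR} turns the search into a semidefinite program (SDP), which numerical methods solve only approximately. When $f$ is interior to the SOS cone, an approximate solution can be made exact. \citet{PP} do this by rounding and projecting. \citet{CHJL}, in one variable, first subtract a small sum of squares from $f$ and later use it to absorb the numerical error. Algorithm \texttt{intsos} of \citet{MS} extends the second idea to several variables.

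The precision needed depends on the extreme eigenvalues of a Gram matrix of $f$, and the difficult one is the smallest. Given a lower bound for it, \citet{GMV} compute a rational Gram matrix in polynomial time. Similarly, the general size estimate of \citet{DP} involves the distance from $f$ to the boundary of the cone. The multivariate bounds in terms of $n,d,\tau$ alone that we know of all use general theorems of effective algebraic geometry; see Section~\ref{sec:comparison}.

\medskip
\noindent\textit{Main contributions.}
We give a short elementary proof of the main result of \citet[Proposition~10 and Theorem~11]{MS}. It states that \texttt{intsos} terminates on every $f$ interior to the SOS cone and returns a weighted SOS decomposition. For suitable parameters, the output has bit size $\tau d^{d^{O(n)}}$ (Proposition~\ref{prop:size}) and the boolean running time is $\tau^2d^{d^{O(n)}}$ (Theorem~\ref{th:cost}). We also recover the refinement in which the number of lattice points of the Newton polytope replaces $d^n$.

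The idea is to take the Gram matrix $G$ that minimizes $\Tr G-\log\det G$. Its inverse is an affine function of $m$ Lagrange multipliers, so the $m$ constraints and the quantity $\Tr G+\Tr G^{-1}$ are $m+1$ rational functions of $m$ variables. The pigeonhole principle gives a polynomial relation between them with controlled coefficients. The lowest-order part of this relation bounds $\Tr G+\Tr G^{-1}$.

The ingredients are classical. The matrix $G$ is a point of the central path of interior-point methods, and a closely related construction underlies the gradient certificates of \citet{DP}. Finding an algebraic relation by counting monomials goes back to \citet{Perron}, and the pigeonhole step is the lemma of \citet{Siegel}. \citet{Wooley} used such relations to count nonsingular solutions of polynomial systems; see also \citet{BSVX}. The algorithm and the theorem are due to Magron and Safey El Din. Our contribution is to combine these ingredients into a proof of their theorem.

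\section{Preliminaries}

The bit size of a reduced fraction is the larger of the binary lengths of its numerator and denominator. The bit size of a polynomial is the largest bit size of a coefficient. We write $\|g\|_\infty$ and $\|g\|_1$ for the maximum and the sum of the absolute values of the coefficients of $g$, so that $\|gh\|_1\le\|g\|_1\|h\|_1$. By Cauchy's bound, the roots of a nonzero univariate polynomial $w\in\Z[E]$ have modulus at most $1+\|w\|_\infty$. The Frobenius norm of a matrix is $\|\cdot\|_F$.

Throughout, $f\in\Z[X]$ has degree $d=2k\ge2$, bit size $\tau$ and Newton polytope $P$. Put
\[
Q=\tfrac12P\cap\N^n,\qquad r=|Q|,\qquad m=|Q+Q|,\qquad v=(X^\alpha)_{\alpha\in Q},\qquad t=v^Tv .
\]
Then $r\le m\le|P\cap\N^n|\le(d+1)^n$. In particular $d^{m^{O(1)}}\le d^{d^{O(n)}}$.

A \emph{Gram matrix} of a polynomial $g$ is a real symmetric matrix $G$ with $g=v^TGv$. For $g$ supported in $Q+Q$, this means that $\Tr(B_\gamma G)=g_\gamma$ for all $\gamma\in Q+Q$, where $B_\gamma$ is the $0/1$ matrix marking the pairs $(\alpha,\beta)\in Q^2$ with $\alpha+\beta=\gamma$. Each $B_\gamma$ has at most $r$ nonzero entries. Their supports are disjoint and nonempty, so the $B_\gamma$ are linearly independent.

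Let $\Sigma[X]$ be the cone of sums of squares with Newton polytope inside $P$. By \citet[Theorem~1]{Reznick}, it equals $\{v^TGv:G\succeq0\}$. Its interior $\intS$, taken in its linear span, consists of the polynomials with a positive definite Gram matrix \citep[Proposition~5.5]{CLR}. Indeed, the linear map $G\mapsto v^TGv$ is open onto its image, and an interior point stays in the cone when a small multiple of $t$ is subtracted. We assume from now on that $f\in\intS$.

\section{Exact SOS representations}

We begin with the two estimates on which the analysis rests.

\begin{lemma}\label{lem:root}
Let $m,e,H$ be positive integers, and let $q,p_0,\dots,p_m\in\Z[y_1,\dots,y_m]$ have degree at most $e$ and $1$-norm at most $H$. Put $\varphi_i=p_i/q$ and $\varphi=(\varphi_1,\dots,\varphi_m)$. Let $y^*\in\R^m$ be a point with $q(y^*)\neq0$ at which $\varphi$ vanishes and has an invertible Jacobian matrix. Then
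\[
|\varphi_0(y^*)|\le(4H)^D,\qquad\text{where } D=2(m+1)e^m .
\]
\end{lemma}

\begin{proof}
There are $S=\binom{D+m+1}{m+1}$ monomials of degree at most $D$ in $\varphi_0,\dots,\varphi_m$. Multiplied by $q^D$, each becomes an integer polynomial in $y$ of degree at most $eD$ and $1$-norm at most $H^D$. Such a polynomial has $T$ coefficients, where
\[
T=\binom{eD+m}{m}\le e^m\binom{D+m}{m}=\frac{(m+1)e^m}{D+m+1}\,S\le\frac S2 .
\]
Let $C=2SH^D$, and form the $(C+1)^S$ linear combinations of these $S$ polynomials with multipliers in $\{0,\dots,C\}$. Their coefficients are integers of absolute value at most $SCH^D=C^2/2$. So there are at most $(C^2+1)^T<(C+1)^S$ possible results, and two combinations coincide. Subtracting them and dividing by $q^D$ gives an identity
\begin{equation}\label{eq:relation}
\sum_{\mu\in\N^m,\ |\mu|\le D}w_\mu(\varphi_0)\,\varphi^\mu=0,
\end{equation}
where the $w_\mu\in\Z[E]$ are not all zero, $\deg w_\mu\le D$ and $\|w_\mu\|_\infty\le C$.

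Let $j$ be the least value of $|\mu|=\mu_1+\dots+\mu_m$ with $w_\mu\ne0$, and fix $x\in\R^m$. By the inverse function theorem, for small $s$ there is a point $y(s)$ with $\varphi(y(s))=sx$, and $y(s)\to y^*$ as $s\to0$. Evaluate \eqref{eq:relation} at $y(s)$, divide by $s^j$ and let $s\to0$. We get
\[
\sum_{|\mu|=j}w_\mu(\varphi_0(y^*))\,x^\mu=0 .
\]
Since $x$ is arbitrary, $\varphi_0(y^*)$ is a root of every $w_\mu$ with $|\mu|=j$, and one of these is nonzero. Cauchy's bound gives $|\varphi_0(y^*)|\le1+C$. This is at most $(4H)^D$, because $2S\le2^{D+m+1}<4^D$.
\end{proof}

Set
\[
\kappa=4(m+1)(r+1)^{m+2}=(r+1)^{O(m)} .
\]

\begin{proposition}\label{prop:center}
Let $g\in\Q[X]\cap\intS$ have bit size at most $\sigma$. Among the positive definite Gram matrices of $g$ there is a unique minimizer $G$ of $\Tr G-\log\det G$, which we call the \emph{center} of $g$. It satisfies
\[
\Tr G+\Tr G^{-1}\le2^{\kappa\sigma}.
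\]
In particular, $G\succ2^{-\kappa\sigma}I$ and $\|G\|_F<2^{\kappa\sigma}$.
\end{proposition}

\begin{proof}
The objective is the sum of $\lambda-\log\lambda$ over the eigenvalues of $G$. Each term is positive and tends to infinity as $\lambda\to0$ or $\lambda\to\infty$. So the sublevel sets are compact and a minimizer exists. It is unique by strict convexity. At the minimizer, the gradient $I-G^{-1}$ is a linear combination of the $B_\gamma$. Hence $G^{-1}=Y(y^*)$ for some $y^*\in\R^m$, where
\[
Y(y)=I+\sum_{\gamma\in Q+Q}y_\gamma B_\gamma .
\]
Write $g_\gamma=a_\gamma/b_\gamma$ in lowest terms, and put
\[
\varphi_0=\Tr Y^{-1}+\Tr Y,\qquad \varphi=\bigl(b_\gamma\Tr(B_\gamma Y^{-1})-a_\gamma\bigr)_{\gamma\in Q+Q}.
\]
Then $\varphi(y^*)=0$, and the Jacobian matrix of $\varphi$ at $y^*$ has entries $-b_\gamma\Tr(B_\gamma GB_{\gamma'}G)$. It is invertible, because these traces are the pairwise inner products of the linearly independent matrices $G^{1/2}B_\gamma G^{1/2}$.

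Take $q=\det Y$ as the common denominator, using $Y^{-1}=\adj(Y)/q$, and let $e=r+1$. In each row of $Y$ the $1$-norms of the entries add up to $e$. So every minor of $Y$ has degree at most $r$ and $1$-norm at most $e^r$. The numerators therefore have degree at most $e$. Their $1$-norms are at most $3re^r$ for $\varphi_0$ and at most $2^\sigma e^{r+1}$ for the components of $\varphi$. Thus Lemma~\ref{lem:root} applies with $H=2^\sigma e^{r+2}$, and
\[
\log_2\varphi_0(y^*)\le D\log_2(4H)\le D\bigl(2+\sigma+r(r+2)\bigr)\le2De^2\sigma=\kappa\sigma.\qedhere
\]
\end{proof}

\subsection{Algorithm \texttt{intsos}}

We recall the algorithm of \citet{MS}. Its input consists of $f$, a rational $\varepsilon>0$ and positive integers $\delta,R,\delta_c$.

\begin{enumerate}
\item Compute $Q$.
\item Halve $\varepsilon$ until $f_\varepsilon=f-\varepsilon t$ lies in $\intS$. An external oracle answers this test.
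\item Call \texttt{sdp} to look for a rational symmetric matrix $\tilde G$ with
\begin{equation}\label{eq:sdp}
\tilde G\succeq2^{-\delta}I,\qquad\|\tilde G\|_F\le R,\qquad\|f_\varepsilon-v^T\tilde Gv\|_\infty\le2^{-\delta}.
\end{equation}
If the call fails, go to Step 6.
\item Compute the Cholesky factor $L$ of $\tilde G$ to precision $\delta_c$. Let $s_1,\dots,s_r$ be the entries of $L^Tv$, and put $u=f_\varepsilon-\sum_is_i^2$.
\item (\texttt{absorb}) Set $\varepsilon_\alpha=\varepsilon$ for $\alpha\in Q$, and treat each term $u_\gamma X^\gamma$ of $u$ as follows. If $\gamma=2\alpha$ with $\alpha\in Q$, add $u_\gamma$ to $\varepsilon_\alpha$. Otherwise write $\gamma=\alpha+\beta$ with $\alpha,\beta\in Q$, subtract $|u_\gamma|/2$ from $\varepsilon_\alpha$ and from $\varepsilon_\beta$, and put $h_\gamma=X^\alpha+\sgn(u_\gamma)X^\beta$. If in the end all $\varepsilon_\alpha\ge0$, return
\begin{equation}\label{eq:output}
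f=\sum_{i=1}^rs_i^2+\sum_\gamma\frac{|u_\gamma|}{2}h_\gamma^2+\sum_{\alpha\in Q}\varepsilon_\alpha X^{2\alpha},
\end{equation}
where $\gamma$ runs over the terms of the second kind.
\item Double $\delta$, $R$ and $\delta_c$, and go back to Step 3.
\end{enumerate}

The only property of the solver needed for termination is the following.
\begin{quote}
$(*)$\quad \texttt{sdp} succeeds whenever \eqref{eq:sdp} holds for all symmetric matrices within entrywise distance $2^{-\delta}/r$ of the center of $f_\varepsilon$.
\end{quote}
The ellipsoid method, which is the solver in the analysis of \citet{MS}, has this property, since the convex set \eqref{eq:sdp} then contains a ball of known radius. So does the elementary solver in the Appendix.

In Step 4 we take $L$ to be the exact factor with its entries truncated toward zero to multiples of $2^{-\delta_c}$. The exact entries have absolute value at most $\sqrt R$, so truncation changes a product of two of them by at most $2\sqrt R\,2^{-\delta_c}$. With room to spare,
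\begin{equation}\label{eq:chol}
|(LL^T-\tilde G)_{\alpha\beta}|\le4rR\,2^{-\delta_c}\qquad(\alpha,\beta\in Q).
\end{equation}
The termination proof uses nothing else about $L$, so it also covers floating-point factorizations with this accuracy.

\subsection{Correctness and bit size of the output}

\begin{proposition}\label{prop:size}
For all initial parameters, \texttt{intsos} terminates and returns a weighted SOS decomposition of $f$. For the parameters
\begin{equation}\label{eq:param}
\varepsilon=2^{-\kappa\tau},\qquad\delta=M+1,\qquad R=2^{M+1},\qquad\delta_c=2M+1,\qquad\text{where }M=2\kappa^2\tau,
\end{equation}
no halving or doubling takes place. These parameters and the coefficients of the resulting output have bit size $O(M)=\tau(r+1)^{O(m)}\le\tau d^{d^{O(n)}}$.
\end{proposition}

\begin{proof}
Expanding the $h_\gamma^2$ shows that the last two sums in \eqref{eq:output} add up to $u+\varepsilon t$. So any output is correct.

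By Proposition~\ref{prop:center}, $f$ has a Gram matrix $G\succ2^{-\kappa\tau}I$. Since $G-\varepsilon I$ is a Gram matrix of $f_\varepsilon$, Step 2 stops at the latest when $\varepsilon\le2^{-\kappa\tau}$. Let $\sigma$ bound the bit sizes of the resulting $\varepsilon$ and $f_\varepsilon$. We claim that Steps 3--5 succeed as soon as
\begin{equation}\label{eq:enough}
\delta\ge\kappa\sigma+1,\qquad R\ge2^{\kappa\sigma+1},\qquad\delta_c\ge\kappa\sigma+\log_2R .
\end{equation}

Changing the entries of a matrix by at most $2^{-\delta}/r$ moves it by at most $2^{-\delta}$ in Frobenius norm, and changes each coefficient of the associated polynomial by at most $2^{-\delta}$. Proposition~\ref{prop:center}, applied to $f_\varepsilon$, therefore shows that the hypothesis of $(*)$ holds. So Step 3 succeeds. By \eqref{eq:sdp} and \eqref{eq:chol},
\[
r\|u\|_\infty\le r2^{-\delta}+4r^3R\,2^{-\delta_c}\le5r^32^{-\kappa\sigma}\le2^{-\sigma}\le\varepsilon,
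\]
where we used $5r^3\le\kappa\le2^{\kappa-1}$. Only the $r$ exponents $\gamma\in\alpha+Q$ can affect $\varepsilon_\alpha$. Hence $|\varepsilon_\alpha-\varepsilon|\le r\|u\|_\infty\le\varepsilon$, which proves the claim. Step 6 doubles $\delta$ and $\delta_c$ and adds $1$ to $\log_2R$, so \eqref{eq:enough} eventually holds and the algorithm terminates.

For the parameters \eqref{eq:param} we may take $\sigma=2\kappa\tau$. Then $\kappa\sigma=M$, and \eqref{eq:enough} holds from the start. The coefficients of the $s_i$ are multiples of $2^{-\delta_c}$ of absolute value at most $\sqrt R$. The weights in \eqref{eq:output} are multiples of $2^{-2\delta_c-1}$ in $[0,1]$. All of these have bit size $O(M)$.
\end{proof}

\begin{remark}
A size bound has to restrict the parameters, since $L$ is computed to $\delta_c$ binary places. They need not be chosen in advance, however. Start from $(\varepsilon,\delta,R,\delta_c)=(1,1,2,2)$, and let Step 6 double $\log_2R$ instead of $R$. Then $\sigma=2\kappa\tau$ is again admissible, and \eqref{eq:enough} holds once $\delta>M$. The output still has bit size $O(M)$.
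\end{remark}

\subsection{Bit complexity analysis}

\begin{theorem}\label{th:cost}
With the parameters \eqref{eq:param}, \texttt{intsos} runs in boolean time
\[
\tau^2n^{O(1)}d^{m^{O(1)}}\le\tau^2d^{d^{O(n)}}.
\]
More precisely, Step 1 takes $n^{O(1)}d^{O(m)}$ bit operations, and the other steps take
\begin{itemize}
\item[(i)] $\tau(r+1)^{O(m)}$ arithmetic operations on numbers of bit size $\tau(r+1)^{O(m)}$, if \texttt{sdp} is the ellipsoid method;
\item[(ii)] $\tau^2\,2^{m^{O(1)}}$ bit operations, if \texttt{sdp} is the solver of the Appendix.
\end{itemize}
\end{theorem}

\citet{MS} measure boolean time as the number of operations times the length of the operands, so (i) gives their estimate for their solver. That convention leaves out the logarithmic overhead of multiplication. Part (ii) shows that the stated bound also holds with every bit operation counted, even in schoolbook arithmetic.

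\begin{proof}
The support of $f$ has at most $m$ points, so $\dim P<m$. A point of $Q$ is determined by $\dim P$ suitably chosen coordinates, each in $\{0,\dots,k\}$. This leaves at most $d^m$ candidates, and each is tested by a linear program of size polynomial in $n$, $m$ and $\log d$. The stated cost of Step 1 covers this work and a table of the sums $\alpha+\beta$. In Step 2 the test is known to succeed, so the oracle need not be called. Steps 3--5 run once.

Both solvers return a matrix $\tilde G$ of bit size $m^{O(1)}M$. Gaussian elimination gives the signs and the squares of the entries of its Cholesky factor, and the numbers met during elimination are quotients of minors of $\tilde G$. Integer square roots then give $L$. Thus Steps 4 and 5 take $m^{O(1)}$ arithmetic operations, square roots included, on numbers of bit size $m^{O(1)}M$. In schoolbook arithmetic this is $m^{O(1)}M^2$ bit operations.

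For (i) we use the standard cost of the ellipsoid method \citep[Theorem~3.2.1 and its proof]{GLS}. Suppose that a convex set in $\R^N$ lies in the ball of radius $R\ge1$ about the origin and contains a ball of radius $\rho\le1$. Then the method finds a point of the set in $N^{O(1)}\log(2R/\rho)$ iterations. Each consists of one separation query and $N^{O(1)}$ arithmetic operations, on numbers of $N^{O(1)}\log(2R/\rho)$ bits. For the set \eqref{eq:sdp} we have $N\le r^2$ and $\rho=2^{-\delta}/r$, so $\log(2R/\rho)=O(M)$. A query is answered by checking the two norm inequalities and running symmetric Gaussian elimination on $\tilde G-2^{-\delta}I$. Altogether, Step 3 takes $m^{O(1)}M$ operations on numbers of bit size $m^{O(1)}M$.

For (ii), apply Proposition~\ref{prop:solver} with $\Lambda=O(M)$. In both cases the result follows from $M=\tau(r+1)^{O(m)}$.
\end{proof}

\subsection{Comparison with earlier proofs}\label{sec:comparison}

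\citet{MS} start from the theorem of \citet{PK}: a feasible SDP of order $r$, with $m$ constraints and data of bit size $\tau$, has a solution whose norm has logarithm at most $\tau r^{O(\min(m,r^2))}$. That theorem contains the main difficulty, and its proof relies on effective quantifier elimination over the reals. It bounds the norm of a real solution, which may be singular or irrational, so a further argument is needed for the smallest eigenvalue. Lemma~\ref{lem:root} and Proposition~\ref{prop:center} replace both the imported theorem and that further argument, and they give explicit constants.

Other routes use comparable machinery. \citet{SZ} find rational points in convex semi-algebraic sets by sampling and quantifier elimination. Closest to Proposition~\ref{prop:center} are two works that also start from optimality conditions. \citet{BM} bound points of the central path with the tools of algorithmic real algebraic geometry. \citet{EITT} bound isolated solutions of the Karush--Kuhn--Tucker system of an SDP by citing root bounds for sparse polynomial systems. Here no such tool is needed, because the center comes from a nonsingular solution of a square system.

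\section{Conclusion and perspectives}

The bounds for \texttt{intsos} follow from the inequality $\Tr G+\Tr G^{-1}\le2^{\kappa\sigma}$, which needs only calculus and counting. The applications in \citet{MS} to Reznick, Hilbert--Artin and Putinar representations also involve the degrees of those representations, which we have not revisited. Apart from the value of $\kappa$, the proof of Proposition~\ref{prop:center} uses only that the $B_\gamma$ are linearly independent symmetric integer matrices. It therefore adapts to every strictly feasible SDP with integer data. We do not know whether the special structure of the $B_\gamma$ allows $\kappa$ to be replaced by a polynomial in $m$.

\appendix
\section{Appendix}

The following solver is used only for Theorem~\ref{th:cost}(ii). It is not meant to be practical.

\begin{proposition}\label{prop:solver}
Let $f_\varepsilon\in\intS$ have bit size at most $\sigma$, and put $\Lambda=\sigma+\delta+\log_2(rR)$. There is an implementation of \texttt{sdp} with property $(*)$ that takes $\Lambda^22^{m^{O(1)}}$ bit operations in schoolbook arithmetic. Its output has bit size $O(\Lambda)$.
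\end{proposition}

\begin{proof}
We keep the notation of Lemma~\ref{lem:root} and Proposition~\ref{prop:center}, with $g=f_\varepsilon$. Note that $D$ and $S\le(D+1)^{m+1}$ are bounded by $2^{m^{O(1)}}$. For each entry $G_{\alpha\beta}$ of the center, take $\varphi_0=(Y^{-1})_{\alpha\beta}$. Expand the $S$ polynomials of Lemma~\ref{lem:root} and find a nonzero relation \eqref{eq:relation} by Gaussian elimination. This takes $2^{m^{O(1)}}$ operations on integers of bit size $\sigma2^{m^{O(1)}}$. The limit argument in the lemma applies to any nonzero relation. It yields a nonzero $w\in\Z[E]$ of degree at most $D$ with $w(G_{\alpha\beta})=0$.

We locate the roots of $w$ in $[-R,R]$ by bisection with a classical exclusion test \citep[cf.][]{DY}. With each interval $[a,a+\ell]$ store the polynomial $w(a+\ell E)=\sum_ic_iE^i$. If $|c_0|>\sum_{i\ge1}|c_i|$, the interval contains no root and we discard it. Otherwise we halve it, until $\ell\le2^{-\delta}/r$. If every complex root $z$ of $w$ satisfies $|a-z|\ge2D\ell$, then the factorization $w(a+\ell E)=c_0\prod_z\bigl(1+\ell E/(a-z)\bigr)$ gives
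\[
\sum_{i\ge1}|c_i|\le|c_0|\Bigl(\bigl(1+\tfrac1{2D}\bigr)^D-1\Bigr)<|c_0| .
\]
So only $O(D^2)$ intervals survive at each of the $O(\Lambda)$ levels. Halving an interval amounts to the substitutions $E\mapsto E/2$ and $E\mapsto(1+E)/2$. These need $O(D^2)$ additions and shifts of dyadic numbers of bit size $\Lambda2^{m^{O(1)}}$, and each such operation takes linear time. The bisection therefore costs $\Lambda^22^{m^{O(1)}}$ bit operations.

Finally, form all $D^{O(r^2)}$ symmetric matrices in which each entry on or above the diagonal is the left endpoint of one of its surviving intervals. Test \eqref{eq:sdp} exactly for each, at a cost of $m^{O(1)}\Lambda^2$ per test, and return any matrix that passes. Under the hypothesis of $(*)$, the entries of $G$ lie in $[-R,R]$. One candidate is then within entrywise distance $2^{-\delta}/r$ of $G$, and it passes.
\end{proof}

\end{document}
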